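# Generating Isotone Cones in Reflexive Banach Spaces: Classification up to Renorming and Applications to Best Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all generating cones in reflexive Banach spaces whose metric projection is order-increasing for some equivalent norm. They are the cones of nonnegative flows, with values in a reflexive Banach lattice, through a family of finite series-parallel networks. No interior points, atoms, separability or smoothness are assumed. It follows that a superreflexive space has such a cone exactly when it is isomorphic to a Banach lattice. We apply the classification to best approximations of increasing operators without continuity conditions in strictly convex reflexive spaces.

## 1. Introduction

Best approximation problems and variational inequalities on a cone $K$ are fixed point problems for $P_K\circ f$, where $P_K$ is the metric projection. When $P_K$ and $f$ preserve the order induced by $K$, they can be solved without continuity of $f$. The reach of this method depends on which cones have an increasing projection. In Hilbert spaces, the basic result is due to Isac and A. B. Németh [6]; for the Euclidean case see [5].

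**Theorem.** *If the metric projection onto a generating cone of a Hilbert space is increasing, then the cone induces a lattice order.*

S. Z. Németh [13] extended this to continuous increasing retractions with sharp complement. S. Z. Németh and A. B. Németh [14] showed that a finite dimensional generating cone with a continuous increasing retraction is polyhedral.

Li [10] introduced isotone cones in Banach spaces and proved best approximation theorems for them. His examples, like those of Kong, Liu and Wu quoted in [10, Section 4], are positive cones of Banach lattices. This leaves the question:

$$\text{Which generating cones of a reflexive Banach space are isotone for some equivalent norm?}\tag{1}$$

In this paper we answer (1). Besides lattice cones, the answer includes the cone of nonnegative flows in any finite series-parallel network. The flows may take values in a reflexive Banach lattice, and the network may vary from band to band. We call the resulting cones *flow cones* (Definition 4.1).

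**Main Theorem.** *Let $K$ be a generating cone in a reflexive Banach space $X$. The following are equivalent:*

(a) *$K$ is an upward isotone cone for some equivalent norm;*

(b) *$K$ is a Chebyshev isotone cone for some equivalent strictly convex norm;*

(c) *$K$ is a flow cone.*

In particular, a superreflexive space has a generating isotone cone for some equivalent norm if and only if it is isomorphic to a Banach lattice. The self-adjoint Schatten classes $S_p$, $1<p<\infty$, $p\ne2$, therefore have none.

The main difficulty is that $K$ may have no interior points, extreme rays or facets, as happens for $L_p^+[0,1]$. The networks must therefore be recovered without them. Section 5 shows that the Dedekind completion of $X$ has order continuous norm. Section 6 shows that its band projections are locally finite over those that leave $X$ invariant. Section 7 identifies the finite pieces by a theorem of Gurvich on Boolean functions.

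We do not classify cones in nonreflexive spaces, non-generating cones, or cones that are only downward isotone. Example 3.2 shows that the last class contains cones that are not flow cones.

## 2. Preliminaries

All spaces are real. A *cone* $K$ is closed and convex, with $K\cap(-K)=\{0\}$. It is *generating* if $X=K-K$. We write $x\le y$ for $y-x\in K$, and $P_K(x)$ for the set of points of $K$ nearest to $x$. This set is nonempty when $X$ is reflexive.

Following [10], $K$ is *upward isotone* if, whenever $x\le y$, every point of $P_K(x)$ lies below some point of $P_K(y)$. It is *downward isotone* if, whenever $x\le y$, every point of $P_K(y)$ lies above some point of $P_K(x)$. It is *isotone* if both hold, and *Chebyshev isotone* if $P_K$ is also single-valued. Thus (b) implies (a) in the Main Theorem.

We use four standard facts.

**(F1)** Let $K$ be generating. There is a constant $a$ such that every $x$ satisfies $\pm x\le k$ for some $k$ with $\|k\|\le a\|x\|$ [1]. Moreover, $X$ has a Dedekind completion $L$ [7, Section 2.1]. This is a Dedekind complete vector lattice containing $X$ as an ordered subspace, in which every element is the infimum of its majorants in $X$ and the supremum of its minorants in $X$.

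**(F2)** If $X$ is reflexive and its norm is increasing on $K$, every norm bounded monotone net converges in norm. (Apply Mazur's theorem to a weak cluster point.)

**(F3)** If the finite subsums of a series $\sum w_j$ in a reflexive space are bounded, then $w_j\to0$.

**(F4)** A Banach lattice has order continuous norm if and only if every order bounded disjoint sequence tends to zero [12, Theorem 2.4.2]. Reflexive Banach lattices have order continuous norm.

A *network* is a finite directed graph with a source and a sink, built from single edges by two operations. The *parallel composition* of two networks identifies their sources and identifies their sinks. The *series composition* identifies the sink of the first with the source of the second. The letter $G$ denotes both a network and its edge set.

A *path* is the edge set of a directed path from source to sink. A *transversal* is a minimal set of edges meeting every path. Every edge lies in a path and in a transversal, and each path meets each transversal exactly once. We need the converse.

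**Gurvich's Theorem** ([4]; see also [8]). *Let $\Pi$ be a family of pairwise incomparable nonempty sets whose union is a finite nonempty set $J$. Suppose that every minimal set meeting all members of $\Pi$ meets each of them exactly once. Then $\Pi$ is the family of paths of a network with edge set $J$.*

Let $E$ be a vector lattice. A *flow* is an element $x\in E^G$ whose inflow equals its outflow at every vertex except the source and sink. Let $F(G,E)$ be the space of flows, ordered coordinatewise, and let $F_+(G,E)$ be its positive cone.

The *value* $v(x)=\sum_{i\in\tau}x_i$ does not depend on the transversal $\tau$. A flow in a parallel composition is an arbitrary pair of flows, and their values add. A flow in a series composition is a pair of flows of equal value. For $y\in E^G$, put

$$|y|_G=\bigvee_\tau\ \sum_{i\in\tau}|y_i|\in E,$$

where $\tau$ runs over the transversals. Thus $|x|_G=v(x)$ for $x\in F_+(G,E)$.

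**Lemma 2.1.** (a) *Every $x\in F_+(G,E)$ is a sum of flows $u\mathbf 1_\pi$, with $u\in E_+$ and $\pi$ a path.*

(b) *For every $y\in E^G$ there is $k\in F_+(G,E)$ with $k_i\ge|y_i|$ for all $i$ and $v(k)=|y|_G$.*

*Proof.* Use induction on $G$. Only series compositions need an argument. For (a), match the decompositions of the two parts by the Riesz decomposition property. For (b), add a path flow to each part to raise both values to their supremum. □

## 3. Two counterexamples

The lattice theorem of [6] already fails in a strictly convex space of dimension three.

**Example 3.1.** In $\mathbb R^3$ with the norm $2|t|+\sqrt{t^2+a^2+b^2}$, the cone $K=\{(t,a,b):|a|,|b|\le t\}$ is Chebyshev isotone. It has four extreme rays, so it is not a lattice cone.

*Proof.* For $s\ge0$, let $[a]_s$ be the median of $-s,a,s$. The point of the slice $\{s\}\times[-s,s]^2$ nearest to $(t,a,b)$ is $(s,[a]_s,[b]_s)$. The Euclidean distance to this slice is $\sqrt3$-Lipschitz in $s$. Since $2>\sqrt3$,

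$$P_K(t,a,b)=(t^+,[a]_{t^+},[b]_{t^+}).$$

If $|a'-a|\le t'-t$, then $|[a']_{t'^+}-[a]_{t^+}|\le t'^+-t^+$. For $t<0$ this is clear, and for $t\ge0$ it holds because the median is nonexpansive in the maximum norm. So $P_K$ is increasing. □

The next example shows that "upward" cannot be replaced by "downward" in the Main Theorem.

**Example 3.2.** In $\mathbb R\times\ell_1^3$ with the norm $|t|+\|z\|_1$, the cone $K=\{(t,z):\|z\|_1\le t\}$ is downward isotone, but it is not a flow cone.

*Proof.* Let $Q(z)$ be the box with opposite corners $0$ and $z$. For $x=(t,z)\notin K$,

$$P_K(x)=\{(s,u):u\in Q(z),\ s=\|u\|_1\ge t\}.$$

Let $x\le y=(t',z')$ and $(s',u')\in P_K(y)$. The case $x\in K$ is trivial, so let $x\notin K$. If $y\in K$, replace $y$ by the first point of $K$ on the segment from $x$ to $y$. We may thus assume $u'\in Q(z')$ and $s'=\|u'\|_1\ge t'$.

Let $u$ be the point of $Q(z)$ nearest to $u'$, and put $s=\|u\|_1$. Then

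$$s'-s=\|u'-u\|_1\le\|z'-z\|_1\le t'-t.$$

Hence $(s,u)\in P_K(x)$ and $(s,u)\le(s',u')$.

A finite dimensional flow cone has a base built from points by joins and products. In dimension three such a base is a pyramid or a prism, whereas the base of $K$ is an octahedron. □

## 4. Flow cones and their metric projections

**Definition 4.1.** Let $E$ be a reflexive Banach lattice. Let $(E_\alpha)$ be pairwise disjoint nonzero bands with dense linear span, and let $(G_\alpha)$ be networks. Let $\mathcal F$ be the Banach space of families $x=(x_\alpha)$, with $x_\alpha\in F(G_\alpha,E_\alpha)$, for which

$$[x]=\sum_\alpha|x_\alpha|_{G_\alpha}$$

converges in $E$. Its norm is $\|[x]\|_E$. Let $\mathcal F_+$ consist of the families of nonnegative flows. A *flow cone* is the image of some $\mathcal F_+$ under an isomorphism of Banach spaces.

By Lemma 2.1(b), $\mathcal F_+$ is generating. Also, $\mathcal F$ is always reflexive. Indeed, its summands are reflexive and form an unconditional decomposition. Every block sequence is isometrically equivalent to a disjoint sequence in $E$, so this decomposition is shrinking and boundedly complete.

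**Example 4.2.** Single edges give the positive cones of reflexive Banach lattices. For $1<p<\infty$, a series of $n$ parallel pairs gives

$$\{(t,a_1,\dots,a_n)\in L_p^{n+1}:|a_j|\le t\text{ for all }j\},$$

with edge coordinates $t\pm a_j$. Letting $n$ grow from band to band gives reflexive examples that are not superreflexive.

To renorm $\mathcal F$, we need scalar norms whose equivalence constants do not depend on the network.

**Lemma 4.3.** *For every network $G$, there is a strictly convex norm $\nu$ on $F(G,\mathbb R)$ with $\frac12|x|_G\le\nu(x)\le2|x|_G$ and the following property. Its metric projection $R$ onto $F_+(G,\mathbb R)$ is continuous, positively homogeneous and increasing, and $R(x)\le x^+$ coordinatewise.*

*Proof.* By induction on $G$, we construct nonnegative flows $r=R(x,\delta)$ for $\delta\ge0$, a seminorm $\eta$ and a constant $\kappa$ such that:

(i) $v(r)=(v(x)-\delta)^+$ and $r\le x^+$;

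(ii) $r$ is increasing in $x$ and decreasing in $\delta$;

(iii) $\eta(r-x)+|z-r|_G\le\eta(z-x)+\kappa|v(z)-v(r)|$ for all $z\in F_+(G,\mathbb R)$.

For one edge, take $r=(x-\delta)^+$, $\eta=0$ and $\kappa=1$. For a composition, we mark the data of the two parts by primes. In the series case take

$$r=(R'(x',\delta),R''(x'',\delta)),\qquad\eta=\eta'+\eta'',\qquad\kappa=\kappa'+\kappa''.$$

In the parallel case put $t'=v(x')$, $t''=v(x'')$ and

$$r=\big(R'(x',\delta+(t'')^-),\ R''(x'',(\delta-t')^+)\big).$$

Property (ii) is inherited. With $s=(t'+t''-\delta)^+$, the two parts of $r$ have values

$$s''=\min\{(t'')^+,s\},\qquad s'=s-s''.$$

This gives (i). Note that $s''$ is the point of $[0,s]$ nearest to $t''$.

Let the parts of $z$ have values $a',a''\ge0$, with sum $a$. Comparing $a''$ with $\min\{a'',s\}$ gives

$$|s''-t''|+|a''-s''|\le|a''-t''|+2|a-s|.$$

Also $|a'-s'|\le|a''-s''|+|a-s|$. Put $m=\kappa'+\kappa''$. Adding (iii) for the two parts now proves (iii) for

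$$\eta(x)=\eta'(x')+\eta''(x'')+m|v(x'')|,\qquad\kappa=2m+\kappa'.$$

Now let $r=R(x)=R(x,0)$. By the formulas above, $R$ is continuous and positively homogeneous. Since $v(r)=v(x)^+$, every $z\ge0$ satisfies

$$|v(z)-v(x)|=|v(z)-v(r)|+|v(r)-v(x)|.$$

Choose a Euclidean norm $\|\cdot\|_2\le|\cdot|_G$, and put $\nu_1=\eta+\kappa|v|+\|\cdot\|_2$. This norm is strictly convex, and by (iii), $r$ minimizes $\nu_1(z-x)$ over $z\ge0$.

Next put $\nu_0(y)=\max\{|y^+|_G,|y^-|_G\}$, a norm between $\frac12|y|_G$ and $|y|_G$. For $y=r-x$ we have $y^+=x^-$ and $v(y)\ge0$. Hence

$$\nu_0(r-x)=|x^-|_G\le\nu_0(z-x)\quad\text{for all }z\ge0.$$

Take $\nu=\nu_0+\varepsilon\nu_1$ with $\varepsilon>0$ small. □

**Theorem 4.4.** *Every flow cone is Chebyshev isotone for some equivalent strictly convex norm.*

*Proof.* Every Banach lattice with order continuous norm has an equivalent strictly convex lattice norm [2]. Give $E$ such a norm.

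Let $\nu_\alpha$ and $R_\alpha$ be given by Lemma 4.3. They act on $F(G_\alpha,E_\alpha)$ by the homogeneous functional calculus [11, Section 1.d]. That is, we represent a principal ideal containing the coordinates as $C(\Omega)$ and apply the maps pointwise. Put

$$\nu(x)=\sum_\alpha\nu_\alpha(x_\alpha),\qquad\|x\|_1=\|\nu(x)\|_E,\qquad R(x)=(R_\alpha(x_\alpha)).$$

Then $\|\cdot\|_1$ is an equivalent norm on $\mathcal F$, and $R:\mathcal F\to\mathcal F_+$ is increasing. Moreover, $\nu(R(x)-x)\le\nu(z-x)$ for all $z\in\mathcal F_+$.

Suppose that $x$, $y$ and $(x+y)/2$ have norm one. Strict convexity of $E$, which implies strict monotonicity, gives $\nu(x)=\nu(y)=\nu((x+y)/2)$. Pointwise strict convexity gives $x=y$. So $\|\cdot\|_1$ is strictly convex and $R$ is its metric projection. □

## 5. Minimal majorants in the Dedekind completion

Throughout Sections 5 and 6, and in Proposition 7.1, **$K$ is a generating upward isotone cone in a reflexive space $X\neq\{0\}$**. Lattice operations are taken in the Dedekind completion $L$.

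If $z\in P_K(x)$ and $x\le k\in K$, then $z\le k$, because $P_K(k)=\{k\}$. Therefore

$$0\le z\le x^+\quad\text{for all }z\in P_K(x).\tag{2}$$

In particular $P_K(-k)=\{0\}$ for $k\in K$. So the norm is increasing on $K$, and (F2) applies. Define

$$\rho(y)=\inf\{\|k\|:k\in K,\ |y|\le k\},\qquad y\in L.$$

This lattice seminorm agrees with $\|\cdot\|$ on $K$, and by (F1) it is equivalent to $\|\cdot\|$ on $X$. If $\rho(y)=0$, every minorant of $|y|$ in $X$ lies in $-K$, so $y=0$.

Suppose $y_n\ge0$ and $\sum\rho(y_n)<\infty$. Choose $k_n\ge y_n$ with $\sum\|k_n\|<\infty$. The partial sums of $\sum y_n$ have a supremum, and the remainders are dominated by those of $\sum k_n$. Hence $(L,\rho)$ is a Banach lattice containing $X$ as a closed subspace.

For $y\in L$, let $M(y)$ be the set of minimal elements of $\{x\in X:x\ge y\}$. Such sets are studied as generalized suprema in [9]. By (F2) and Zorn's lemma, every majorant of $y$ in $X$ dominates an element of $M(y)$. Thus $y=\inf M(y)$. Put

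$$W=\{w\in X:\text{no nonzero }k\in K\text{ satisfies }k\le w^+\text{ or }k\le w^-\}.$$

This set is stable under multiplication by real scalars.

**Lemma 5.1.** (a) *If $w,w'\in W$ and $w\le w'$, then $w=w'$.*

(b) *If $y\ge0$ and $q\in M(y)$, then $\|q\|\le2\rho(y)$.*

(c) *If $q\in M(y)$, then $M(y)=\{x\in X:x\ge y,\ x-q\in W\}$.*

(d) *$M(y)$ is convex and weakly compact.*

*Proof.* (a) By (2), $P_K(\pm w)=\{0\}$ for every $w\in W$. If $k=w'-w\ne0$, then

$$\|w'\|<\|w'-k\|=\|-w\|<\|-w-k\|=\|w'\|,$$

which is impossible.

(b) Let $y\le p\in K$ and $z\in P_K(q-p)$. Then $z\le(q-p)^+\le q-y$, so $z=0$ by minimality. Since $q\in K$, we get $\|q-p\|\le\|(q-p)-q\|=\|p\|$. Thus $\|q\|\le2\|p\|$.

(c) If $x\in M(y)$, then $(x-q)^+\le x-y$ and $(x-q)^-\le q-y$, so $x-q\in W$. Conversely, let $x\ge y$ and $x-q\in W$. Choose $q'\in M(y)$ below $x$. Then $q'-q\le x-q$, and (a) gives $x=q'$.

(d) Convexity follows from (c). Boundedness follows from (b), after translating $y$ by an element of $X$. Let $q_n\in M(y)$ tend to $x$, and choose $q\in M(y)$ below $x$. Since $q_n-q\in W$,

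$$\|q_n-q\|=\operatorname{dist}(q_n-q,K)\to\operatorname{dist}(x-q,K)=0.$$

So $x=q$, and $M(y)$ is closed. □

**Lemma 5.2.** *Every $y\in L$ equals $q_1\wedge q_2$ for some $q_1,q_2\in M(y)$.*

*Proof.* By the Krein–Milman theorem, $M(y)-M(y)$ has an extreme point $q_1-q_2$. Put $u=q_1\wedge q_2-y\ge0$. Minimality of $q_1$ gives $0\in M(-u)$, and so $M(-u)\subseteq W$.

If $u\ne0$, then $M(-u)$ contains some $w\ne0$, since its infimum is $-u$. By Lemma 5.1(c), both $q_1+w$ and $q_2+w$ lie in $M(y)$. Then $q_1-q_2\pm w\in M(y)-M(y)$, a contradiction. □

**Proposition 5.3.** *The norm of $L$ is order continuous.*

*Proof.* We first prove:

$$\text{if }q\in M(y),\ u_j\ge0\text{ and }\sum_{j\le n}u_j\le q-y\text{ for all }n,\text{ then }\rho(u_j)\to0.\tag{3}$$

As above, $0\in M(-u_j)$. Lemma 5.2 therefore gives $-u_j=w_j\wedge w_j'$ with $w_j,w_j'\in W$. By Lemma 5.1(c) and induction, $q+\sum_{j\in S}w_j\in M(y)$ for every finite set $S$. As $M(y)$ is bounded, (F3) gives $w_j\to0$. Likewise $w_j'\to0$, and (3) follows.

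Suppose that the proposition fails. By (F4), there are $e\in K$, $\delta>0$ and pairwise disjoint band projections $B_j$ with $\rho(B_je)\ge\delta$. Partition $\mathbb N$ into infinite sets $I_1,I_2,\dots$, and put $D_i=\bigvee_{j\in I_i}B_j$. Starting from $r_0=e$, choose

$$q_i\in M(D_ir_{i-1}),\qquad q_i\le r_{i-1},\qquad r_i=r_{i-1}-q_i.$$

Then $D_ir_i=0$. By (3), $\rho(B_jq_i)\to0$ as $j\to\infty$ outside $I_i$.

For $j\in I_i$ we have $B_je=B_jq_1+\dots+B_jq_i$. Letting $j\to\infty$ in $I_i$ gives $\|q_i\|\ge\delta$. But the partial sums of $\sum q_i$ are bounded above by $e$, so the series converges by (F2). This is a contradiction. □

## 6. Cuts and central projections

In this section, *projection* means band projection on $L$. The projections form a complete Boolean algebra. Let $s(y)$ be the projection onto the band generated by $y$.

A *part* of $k\in K$ is an element $k'\in K$ with $k'\le k$. A *face* is a closed convex subcone of $K$ that contains all parts of its elements. For a projection $B$, put

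$$H(B)=\{k\in K:Bk'\ne0\text{ for every nonzero part }k'\text{ of }k\}.$$

In a network, these are the flows that cannot avoid the edges in $B$. The set $H(B)$ increases with $B$ and contains all parts of its elements. It contains $M(y)$ whenever $0\le y=By$. Moreover, $k\in H(B)$ if and only if $k\in M(Bk)$. Hence

$$\|k\|\le2\rho(Bk)\quad\text{for }k\in H(B).\tag{4}$$

Every $k\in K$ *splits along $B$*: we have $k=k'+k''$ with $k'\in H(B)$, $k''\in K$ and $Bk''=0$. Indeed, take $k'\in M(Bk)$ below $k$. In particular, $H(B)\ne\{0\}$ when $B\neq0$.

A projection $C$ is a *cut* if $Ck\ne0$ for all nonzero $k\in K$, that is, if $H(C)=K$. A projection is *thin* if it lies below a minimal cut.

**Lemma 6.1.** (a) *Let $0\ne k\in K$, $u\in L_+$ and $s(Bk)\le s(u)$. Then some nonzero part $k'$ of $k$ satisfies $Bk'\le u$.*

(b) *Let $C$ be a cut, $H$ a face and $0\le y=Cy$. Suppose that for each nonzero $B\le s(y)$ there is a nonzero $k\in H$ with $Ck=Bk$. Then $Ck=y$ for some $k\in H$.*

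*Proof.* (a) We have $y_n=(Bk-nu)^+\downarrow0$. Choose $q_n\in M(y_n)$ below $k$. By Lemma 5.1(b) and Proposition 5.3, $q_n\to0$. For large $n$, take $k'=(k-q_n)/n$.

(b) The set $\{k\in H:Ck\le y\}$ is closed, and it is bounded by (4). By (F2) it has a maximal element $k$. If $u=y-Ck\ne0$, the hypothesis with $B=s(u)$ and part (a) give a nonzero $k'\in H$ with $Ck'\le u$. This contradicts maximality. □

**Lemma 6.2.** (a) *Every nonzero projection dominates a nonzero thin projection.*

(b) *If $C$ is a minimal cut and $0\le y=Cy$, then $M(y)=\{k\in K:Ck=y\}$.*

(c) *If $C$ is a minimal cut and $B\le C$, then $H(B)=\{k\in K:Ck=Bk\}$. In particular, $H(B)$ is a face.*

(d) *Let $B$ be thin, and let $H$ be a face with $H\cap H(B')\ne\{0\}$ for all nonzero $B'\le B$. Then $H\cap M(y)\ne\emptyset$ for every $y\in BL_+$.*

*Proof.* (a) By (4) and order continuity, the infimum of a chain of cuts is a cut. So every cut dominates a minimal cut.

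Given $B\ne0$, take $0\ne q\in H(B)$ and put $C_0=B\vee(I-s(q))$. Suppose that $C_0k=0$ for some nonzero $k\in K$. Then $s(k)\le s(q)$, so by Lemma 6.1(a), $k$ and $q$ have a common nonzero part. It is annihilated by $B$, which is impossible. Thus $C_0$ is a cut. A minimal cut $C\le C_0$ satisfies $0\ne Cq=CBq$, so $CB\neq0$.

(b) For nonzero $B\le C$, the projection $C-B$ is not a cut. By Lemma 6.1(b), every $y\in CL_+$ equals $Cq$ for some $q\in K$. Any such $q$ lies in $M(y)$, since $C$ is a cut.

Conversely, let $k\in M(y)$, and choose $q'\in K$ with $Cq'=Ck-y$. Then $k,q\in M(y)$ and $k,q+q'\in M(Ck)$. So $k-q$ and $k-q-q'$ both lie in $W$, and Lemma 5.1(a) gives $q'=0$.

Part (c) is (b) with $y=Bk$. Part (d) follows from (b), (c) and Lemma 6.1(b). □

Call a projection $Z$ *central* if $ZX\subseteq X$. Then $Zk$ is a part of $k$ for every $k\in K$. By order continuity, the central projections form a complete subalgebra. Let $c(B)$ be the least central projection above $B$. We have $c(ZB)=Zc(B)$ for central $Z$. Put

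$$N(B)=\bigvee\{s(k):k\in H(B)\}.$$

Splitting shows that

$$DN(B)\ne0\iff H(B)\cap H(D)\ne\{0\}\iff BN(D)\ne0.\tag{5}$$

It follows that $B\le N(B)$, and that $N$ preserves arbitrary suprema. If $N(Z)=Z$, splitting along $Z$ shows that $Z$ is central. Hence $c(B)\le\bigvee_nN^n(B)$.

We think of $N(B)$ as the neighborhood of $B$ in a graph. The next proof is modelled on the fact that the graphs of read-once Boolean functions have no induced path on four vertices.

**Lemma 6.3.** *If $p\in K$ and $N(D)p=0$, then $c(D)p=0$.*

*Proof.* By iteration, it suffices to prove $N(N(D))p=0$. Suppose otherwise, and put $B=s(p)$, so that $BN(D)=0$.

By (5), there is a nonzero $q\in H(B)\cap H(N(D))$. Choose $r\in H(D)$ with $s(r)q\ne0$, and put $A=s(r)\le N(D)$. Split $q$ along $A$ and apply Lemma 6.1(a) twice. After replacing $q$ by a nonzero part, we have

$$q\in H(A)\cap H(B),\qquad Bq\le p,\qquad Aq\le r.$$

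Keep $A$ and $B$ fixed, and replace $p$ by a part lying in $M(Bq)$. Then still $p\ne0$ and $N(D)p=0$.

Choose $q'\in M((A+B)q)$ with $q'\le p+r$. The vector $q$ lies in each of $M(Aq)$, $M(Bq)$ and $M((A+B)q)$. Lemma 5.1(c) gives $q'-q\in W$, and then

$$q'\in M(Aq)\cap M(Bq)\subseteq H(A)\cap H(B).$$

Since $DN(B)=0$, we have $Dq'=0$.

Put $r'=p+r-q'\in K$. Then $Dr'=Dr$. Also $r'-r=p-q'\in W$, because $p,q'\in M(Bq)$. Since $r\in M(Dr)$, Lemma 5.1(c) gives $r'\in M(Dr)\subseteq H(D)$. Thus $s(r')\le N(D)$, and $r'$ is disjoint from $p$.

From $p\le q'+r'$ we now get $p\le q'$. But $q'\in H(A)$ and $Ap=0$, so $p=0$, a contradiction. □

**Lemma 6.4.** *If $D_n\downarrow0$ are thin, then $c(D_n)\downarrow0$.*

*Proof.* Suppose that a nonzero thin $B$ lies below every $N(D_n)$, and fix $0\ne y\in BL_+$. By (5) and Lemma 6.2, the sets $M(y)\cap H(D_n)$ are nonempty, weakly compact and decreasing. A common point $q\ge y$ satisfies $\|q\|\le2\rho(D_nq)\to0$, which is impossible. Hence $N(D_n)\downarrow0$.

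Let $Z=\bigwedge_nc(D_n)$ and $k\in ZK$. By Lemma 6.3, $k\in H(N(D_n))$ for all $n$. So $k=0$ by (4), and $Z=0$. □

We borrow a term from von Neumann algebras: $A$ is *abelian* if every projection below $A$ has the form $ZA$ with $Z$ central. Call a projection *finite* if it is a supremum of finitely many abelian projections. For a nonzero central $Z$, call $U$ *infinite over $Z$* if $Z'U$ is finite for no nonzero central $Z'\le Z$. This implies $c(U)\ge Z$.

Let $(Z_\lambda)$ be a central partition of $I$. If the $A_\lambda$ are abelian, so is $\sum Z_\lambda A_\lambda$. If the $C_\lambda$ are minimal cuts, so is $C=\sum Z_\lambda C_\lambda$. Indeed, for a cut $C'\le C$, the projection $Z_\lambda C'+(I-Z_\lambda)C_\lambda$ is a cut below $C_\lambda$. Finally, a projection that is infinite over each of several disjoint central projections is infinite over their sum.

We may therefore construct projections with these properties by *patching*. To do so over $Z$, it suffices to do so over some nonzero central projection below each given nonzero central $Z'\le Z$, and then take a maximal disjoint family. For example, patching and Lemma 6.2(a) show that every abelian projection is thin.

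**Lemma 6.5.** *No thin projection is infinite over a nonzero central projection. Consequently, every nonzero projection dominates a nonzero abelian projection.*

*Proof.* Let $U$ be thin and infinite over $Z$. We find $U_1\le ZU$ such that $c(U_1)=Z$ and $U-U_1$ is infinite over $Z$. Fix a nonzero central $Z'\le Z$.

If $Z'U$ dominates a nonzero abelian $A$, take $U_1=A$ over $c(A)$.

Otherwise $Z'U$ is not abelian, so there is $B\le Z'U$ with $B'=c(B)U-B\ne0$. Over $Z''=c(B')$, take $U_1=Z''B$. Then $c(U_1)=Z''$. Also $B'\le U-U_1$ is infinite over $Z''$, since it dominates no nonzero abelian projection.

Patching gives $U_1$. By iteration we obtain disjoint $U_j\le U$ with $c(U_j)=Z$. The projections $D_n=\bigvee_{j\ge n}U_j$ contradict Lemma 6.4.

The last assertion follows by applying the first to a nonzero thin $B$ and to $c(B)$. □

**Proposition 6.6.** *Every nonzero central projection dominates a nonzero finite central projection.*

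*Proof.* Suppose that $I$ is infinite over $Z$. We construct disjoint abelian $A_1,A_2,\dots$ with $c(A_i)=Z$ such that, for the faces

$$H_n=ZK\cap H(A_1)\cap\dots\cap H(A_n),$$

the projection $U_n=\bigvee\{s(k):k\in H_n\}$ is infinite over $Z$. For $n=0$ we have $U_0=Z$.

Assume that $A_1,\dots,A_n$ are given, and fix a nonzero central $Z'\le Z$. Since $Z'U_n$ is not finite, it dominates a nonzero abelian $A$ disjoint from $A_1,\dots,A_n$. Let $C\ge A$ be a minimal cut. By Lemma 6.5, we can shrink $Z'$ so that $Z'\le c(A)$ and $Z'C=C_1\vee\dots\vee C_m$ with each $C_j$ abelian.

We claim that $Z'CA_i=0$ for $i\le n$. Otherwise $Z''A_i\le C-A$ for some nonzero central $Z''\le Z'$. Since $0\ne Z''A\le U_n$, there is a nonzero $k\in H_n\cap H(Z''A)$. Then $k=Z''k$, and Lemma 6.2(c) gives $A_ik=0$. This contradicts $k\in H(A_i)$.

Split each $k\in Z'H_n$ successively along $C_1,\dots,C_m$. The remainder is zero because $C$ is a cut. Hence

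$$Z'U_n=V_1\vee\dots\vee V_m,\qquad V_j=\bigvee\{s(k):k\in H_n\cap H(C_j)\}.$$

Some $V_j$ is infinite over a nonzero central $Z''\le Z'$. Otherwise, shrinking $Z'$ a total of $m$ times would make $Z'U_n$ finite. We have $c(C_j)\ge c(V_j)\ge Z''$. Take $A_{n+1}=Z''C_j$ over $Z''$, and patch. This completes the induction.

Fix $0\ne y\in A_1L_+$. Every nonzero $B\le A_1$ equals $Z'A_1$ for a nonzero central $Z'\le Z$, and $\{0\}\ne Z'H_n\subseteq H(B)$ for $n\ge1$. By Lemma 6.2(d), the decreasing weakly compact sets $M(y)\cap H_n$ are nonempty. A common point $q\ge y$ satisfies $\|q\|\le2\rho(A_nq)\to0$, since the $A_n$ are disjoint. This is a contradiction. □

## 7. Representation of isotone cones

**Proposition 7.1.** *Every nonzero central projection dominates a nonzero central $Z$ for which there are:*

(a) *a network $G$, which is a single edge or a series composition, with a distinguished path $\pi_0$;*

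(b) *disjoint projections $A_i$, $i\in G$, with sum $Z$, such that $E_Z=\{x\in X:x=\sum_{i\in\pi_0}A_ix\}$ is a sublattice of $L$;*

(c) *lattice isomorphisms $\theta_i:E_Z\to A_iL$.*

*The map $\Theta(x)=\sum_i\theta_i(x_i)$ takes $F(G,E_Z)$ onto $ZX$ and $F_+(G,E_Z)$ onto $ZK$, and $\Theta(u\mathbf 1_{\pi_0})=u$.*

*Proof.* By Proposition 6.6, after shrinking $Z$ we can write $Z=\sum_{i\in J}A_i$, with $J$ finite, the $A_i$ disjoint and abelian, and $c(A_i)=Z$. For $S\subseteq J$, put

$$A_S=\sum_{i\in S}A_i,\qquad K_S=\{k\in K:k=A_Sk\}.$$

Take the sets $S$ in turn. Whenever $K_S$ contains some $k\neq0$, replace $Z$ by $c(s(k))$ and restrict the $A_i$ accordingly. In the end, for each $S$, either $K_S=\{0\}$ or $Z'K_S\ne\{0\}$ for all nonzero central $Z'\le Z$. Let $\Pi$ be the family of minimal sets $\pi$ with $K_\pi\ne\{0\}$.

*Step 1. If $k,k'\in H(A_i)\cap H(A_j)$ and $A_ik=A_ik'$, then $A_jk=A_jk'$.*

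Since $A_j$ is abelian, a central projection separates the positive and negative parts of $A_j(k'-k)$. Treating the two pieces separately, we may assume $A_jk'\ge A_jk$. From $k,k'\in M(A_ik)$ we get $k'-k\in W$. Since $k\in M(A_jk)$, Lemma 5.1(c) gives $k'\in M(A_jk)$. As $A_j$ is thin, Lemma 6.2(b) gives $A_jk'=A_jk$.

For $i\in\pi\in\Pi$, minimality gives $K_\pi\subseteq H(A_i)$. The map $A_i:K_\pi\to A_iL_+$ is onto by Lemma 6.2(b) and (d), and one-to-one by Step 1. Thus

$$A_i:K_\pi-K_\pi\to A_iL\ \text{ is a linear order isomorphism.}\tag{6}$$

*Step 2. $ZK=\sum_{\pi\in\Pi}K_\pi$.*

Splitting along all the $A_i$ writes any element of $ZK$ as a sum of vectors $k_S\in K_S\cap\bigcap_{i\in S}H(A_i)$. If $k_S\ne0$, choose $\pi\in\Pi$ with $\pi\subseteq S$, and choose $i\in\pi$. Take $k'\in K_\pi$ with $A_ik'=A_ik_S$. By Step 1, $k'=A_\pi k_S$ is a nonzero part of $k_S$. No $A_j$ with $j\in S$ can annihilate it, so $S=\pi$.

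In particular, the union of $\Pi$ is $J$.

*Step 3. $\Pi$ is the family of paths of a network $G$.*

Let $\tau$ be a minimal set meeting all members of $\Pi$, and let $C_0$ be a minimal cut. Then $C=A_\tau+(I-Z)C_0$ is a cut, because $K_{J\setminus\tau}=\{0\}$.

It is minimal. Indeed, a cut $C'\le C$ agrees with $C_0$ on $I-Z$. If $C'\neq C$, then $C'Z'A_i=0$ for some $i\in\tau$ and some nonzero central $Z'\le Z$. Choose $\pi\in\Pi$ with $\pi\cap\tau=\{i\}$. Then $C'$ annihilates $Z'K_\pi\ne\{0\}$, which is impossible.

Now let $\pi\in\Pi$ be arbitrary, $i\in\pi\cap\tau$ and $0\ne k\in K_\pi$. Lemma 6.2(c) gives $A_\tau k=A_ik$. Since $A_jk\ne0$ for all $j\in\pi$, we get $\pi\cap\tau=\{i\}$. So Gurvich's Theorem applies.

If $G$ were a parallel composition with parts $J_1,J_2$, Step 2 would make $A_{J_1}$ central. This contradicts $c(A_i)=Z$. If $G$ is a single edge, (6) finishes the proof.

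*Step 4. The series case.*

Let the parts of $G$ be $J_1$ and $J_2$. The paths are the unions $\pi=\pi^1\cup\pi^2$ of arbitrary paths of the two parts. Put $X_l=\{x\in X:x=A_{J_l}x\}$. Since $K_{J_l}=\{0\}$, we have $X_l\subseteq W$. Lemma 5.1(a) then gives

$$(X_1+X_2)\cap K=\{0\}.$$

Write $k\sim k'$ when $k-k'\in X_1+X_2$. We need two observations.

First, suppose that $k\in K_\pi$, $k'\in K_\sigma$ and $A_ik=A_ik'$ for some $i\in\pi\cap\sigma$. Then $k\sim k'$. To see this, say $i\in J_1$, and take $k''\in K_{\sigma^1\cup\pi^2}$ with $A_ik''=A_ik$. By Step 1, $k-k''\in X_1$ and $k''-k'\in X_2$.

Second, if $k,k'\in K_\pi$ and $k\sim k'$, then $k=k'$. Indeed, by (6) there is a central $Z'$ such that $Z'(k-k')$ and $(I-Z')(k'-k)$ lie in $K$. Both also lie in $X_1+X_2$, so both vanish.

Fix a path $\pi_0$. Any two paths $\pi,\sigma$ both meet $\pi^1\cup\sigma^2$. By (6) and the two observations, each $u\in K_{\pi_0}$ is equivalent to a unique $u_\pi\in K_\pi$, and $u\mapsto u_\pi$ is an additive bijection. The observations also give $A_iu_\pi=A_iu_\sigma$ for $i\in\pi\cap\sigma$.

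Therefore $\theta_i(u)=A_iu_\pi$ does not depend on the path $\pi\ni i$. It extends to a linear order isomorphism of $K_{\pi_0}-K_{\pi_0}$ onto $A_iL$, and $\Theta(u\mathbf 1_\pi)=u_\pi$. By Step 2 and Lemma 2.1, $\Theta$ maps the nonnegative flows onto $ZK$ and all flows onto $ZX$.

Finally, $\Theta$ is a lattice isomorphism from the space of all edge families onto $ZL$. A flow that vanishes off a path is constant along it. Hence $K_{\pi_0}-K_{\pi_0}=E_Z$, and this is a sublattice of $L$. □

**Theorem 7.2.** *Every generating upward isotone cone in a reflexive Banach space is a flow cone.*

*Proof.* Choose a maximal disjoint family $(Z_\alpha)$ as in Proposition 7.1, with data $G_\alpha$, $E_\alpha=E_{Z_\alpha}$ and $\Theta_\alpha$. Then $\sum Z_\alpha=I$. By order continuity, $x=\sum Z_\alpha x$ in norm for every $x\in X$.

Let $E$ be the closed span of the $E_\alpha$ in $X$. It is a closed sublattice of $L$, so $(E,\rho)$ is a reflexive Banach lattice. The $E_\alpha=Z_\alpha E$ are disjoint bands in $E$. Form $\mathcal F$ as in Definition 4.1. For finitely supported $x\in\mathcal F$, put $\Theta x=\sum\Theta_\alpha x_\alpha$. We claim that

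$$\tfrac14\rho([x])\le\rho(\Theta x)\le4\rho([x]).\tag{7}$$

For $l=1,2$, let $C_l$ be the sum over $\alpha$ of the projections belonging to the $l$-th series part of $G_\alpha$. When $G_\alpha$ is a single edge, include it in both sums. Both $C_1$ and $C_2$ are cuts. By (4), two elements of $K$ that agree on a cut have norms within a factor $2$ of each other.

Let $x\ge0$, and put $k=\Theta x$ and $u=[x]=\sum v(x_\alpha)\in E_+\subseteq K$. In each $G_\alpha$, keep $x_\alpha$ on the first part, and on the second part send its whole value along the distinguished path. This gives $k'\in K$ with $C_1k'=C_1k$ and $C_2k'=C_2u$. So (7) holds for $x\ge0$.

For general $x$, Lemma 2.1(b) gives a finitely supported $y\in\mathcal F_+$ with $y\ge|x|$ coordinatewise and $[y]=[x]$. Hence

$$\rho(\Theta x)\le\|\Theta y\|\le4\rho([x]).$$

Conversely, let $k\in K$ and $k\ge|\Theta x|$. Removing $Z_\alpha k$ for the $\alpha$ outside the support of $x$ does not increase its norm, so we may assume $k=\Theta y$. Then $y\ge|x|$, and $\rho([x])\le\rho([y])\le4\|k\|$. Taking the infimum over $k$ proves (7).

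By density, $\Theta$ extends to an isomorphism of $\mathcal F$ onto $X$ that maps $\mathcal F_+$ onto $K$. □

Theorems 4.4 and 7.2 prove the Main Theorem. Under smoothness, the lattice theorem of [6] survives. The argument is close to the use of sharpness in [13].

**Corollary 7.3.** *Every generating upward isotone cone in a smooth reflexive Banach space induces a lattice order.*

*Proof.* Suppose that $0\ne w\in W$. Since $P_K(\pm w)=\{0\}$, the derivative of the norm at $w$ is both nonpositive and nonnegative on $K$. It therefore vanishes on $X$, which is impossible. So $W=\{0\}$ and every $M(y)$ is a singleton. Hence $L=X$. □

**Corollary 7.4.** *A superreflexive space has a generating upward isotone cone for some equivalent norm if and only if it is isomorphic to a Banach lattice. In particular, the self-adjoint part of the Schatten class $S_p(\ell_2)$, $1<p<\infty$, $p\ne2$, has no such cone.*

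*Proof.* Sufficiency is Theorem 4.4 for a single edge. For necessity, represent the space as $\mathcal F$. Multiplication by a unit vector of $E_\alpha$ embeds $(F(G_\alpha,\mathbb R),|\cdot|_{G_\alpha})$ isometrically in $\mathcal F$.

Let $G$ be built with $m$ parallel compositions, and let its largest transversal have $n$ edges. Then $\dim F(G,\mathbb R)=m+1$. Paths through the $n$ edges of that transversal span an isometric copy of $\ell_1^n$.

The $m$ subnetworks formed by the parallel compositions are nested or edge-disjoint, and a nested chain of them has fewer than $n$ members. So some $h\ge m/n$ of them are pairwise edge-disjoint. Each carries a nonzero flow of value zero with entries in $\{0,\pm1\}$. Extended by zero, these flows span a space that is $n$-isomorphic to $\ell_\infty^h$.

A superreflexive space contains neither the $\ell_1^n$ nor the $\ell_\infty^h$ uniformly. Hence $n$, and then $m$, is bounded over the $G_\alpha$. Let $d$ bound the dimensions $d_\alpha$ of the spaces $F(G_\alpha,\mathbb R)$, and choose an Auerbach basis in each. The coefficients $c_{\alpha j}\in E_\alpha$ of $x_\alpha$ satisfy

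$$\bigvee_j|c_{\alpha j}|\le|x_\alpha|_{G_\alpha}\le\sum_j|c_{\alpha j}|.$$

Thus $\mathcal F$ is isomorphic to the Banach lattice $E^{(1)}\oplus\dots\oplus E^{(d)}$, where $E^{(j)}$ is the band generated by the $E_\alpha$ with $d_\alpha\ge j$.

For the stated $p$, the class $S_p$ is uniformly convex and fails local unconditional structure [3]. So it is not isomorphic to the complexification of a Banach lattice. □

We do not know whether the first assertion of Corollary 7.4 holds for all reflexive spaces.

## 8. Applications to best approximations and variational inequalities

Let $f:K\to X$. A *best approximation point* of $f$ is a point $x_*\in P_K(f(x_*))$. By [10, Lemma 2.1], these points are exactly the solutions of the variational inequality

$$\langle z-x_*,j\rangle\ge0\quad\text{for all }z\in K,$$

where $x_*\in K$ and $j$ is some value of the duality mapping at $x_*-f(x_*)$.

Call $f$ *admissible* if it is increasing and $f(y_*)\le y_*$ for some $y_*\in K$. These are the operators considered in [10, Theorem 6.1]. No continuity is required.

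**Theorem 8.1.** *Let $K$ be a generating cone in a reflexive Banach space $X$. The following are equivalent:*

(a) *for some equivalent strictly convex norm, every admissible $f$ has a best approximation point;*

(b) *$K$ is a flow cone.*

*For any norm as in* (a), *every admissible $f$ has a least best approximation point, and this point lies below $y_*$.*

*Proof.* Assume (a), so that $P_K$ is single-valued. Suppose that $x_1\le x_2$ but $P_K(x_1)\not\le P_K(x_2)$. Define

$$f(x)=\begin{cases}x_1,&\text{if }x\le P_K(x_2),\\x_2,&\text{otherwise.}\end{cases}$$

This map is increasing, and it is admissible because $K$ is generating. A best approximation point below $P_K(x_2)$ would equal $P_K(x_1)$, and any other would equal $P_K(x_2)$. Both are impossible. Hence $P_K$ is increasing, and Theorem 7.2 gives (b).

Conversely, assume (b). By Theorem 4.4, $P_K$ is increasing for some equivalent strictly convex norm. For any such norm we apply the usual Knaster–Tarski argument to $g=P_K\circ f$.

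The set $S=\{x\in K:g(x)\le x\}$ contains $y_*$. Let $Q$ consist of the $x\in K$ that satisfy $x\le g(x)$ and are lower bounds of $S$. Then $0\in Q$ and $g(Q)\subseteq Q$. By (F2), every chain in $Q$ converges to its supremum, which again lies in $Q$. A maximal element of $Q$ is a fixed point of $g$. It lies below $y_*$ and below every other fixed point. □
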